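# On the scaling limit from unbalanced to balanced optimal transport for uniform samples on the three-dimensional torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Beckmann form of unbalanced optimal transport (UOT) coincides with optimal transport (OT) once the penalty $\alpha$ exceeds a critical value depending on the data. We find the asymptotic law of this value for two independent uniform samples of size $n$ on the flat three-dimensional torus, with the Euclidean distance as cost. The centered Kantorovich potentials, multiplied by $n^{1/6}$, converge in law to the solution $U$ of a Poisson equation driven by white noise. The critical penalty, multiplied by $n^{1/6}$, converges in law to half the oscillation of $U$. Below it, the gap between OT and UOT, multiplied by $n^{2/3}$, converges in law to the value of a double obstacle problem. The 1-Wasserstein distance between the samples has variance asymptotic to a constant times $n^{-4/3}$ and a non-Gaussian limit law. The limits involve one effective constant, given by a variational formula.

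## 1 Introduction

Optimal transport compares two measures by the cost of moving one onto the other. Unbalanced models also allow mass to be created and destroyed at a price. Let $\rho$ be a signed measure of total mass zero on $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. The unbalanced Beckmann problem and its dual [1] are
$$
W^\alpha(\rho)=\min_{\nabla\cdot m+\rho=\eta}\int |m|+\alpha|\eta|
=\max\Big\{\int\varphi\,d\rho:\ \operatorname{Lip}\varphi\le1,\ |\varphi|\le\alpha\Big\}. \tag{1.1}
$$
Imposing $\eta=0$, or dropping the bound on $|\varphi|$, gives the 1-Wasserstein cost $W(\rho)$. Its maximizers are the Kantorovich potentials. Thus $W^\alpha(\rho)=W(\rho)$ exactly when $\alpha$ is at least
$$
\alpha^*(\rho)=\tfrac12\min\{\operatorname{osc}\varphi:\ \varphi\text{ is a Kantorovich potential of }\rho\}. \tag{1.2}
$$

Xiong, Li, Zhu and Zhang [2] proved the $\Gamma$-convergence of the UOT problem to OT as $\alpha\to\infty$. For a grid discretization of $[0,L]^d$ they showed that every $\alpha>dL/2$ already forces $\eta=0$, and they observed smaller thresholds in practice. This raises two questions. How large is the threshold for typical data, and how does UOT approach OT below it?

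We answer both for $\rho_n=\nu_n-\mu_n$, where $\mu_n,\nu_n$ are the empirical probability measures of independent uniform points $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ in $\mathbb T^3$. Then $nW(\rho_n)$ is the cost of the random Euclidean bipartite matching.

The order of the mean cost is classical [3, 4], and the planar constant was found recently [5]. For the *squared* distance, linearizing the Monge–Ampère equation gives a Poisson equation [6, 7]. Fluctuations for that cost were obtained by Goldman and Huesmann [8] for the displacement, and by Feng and Mordant [9] for the cost in dimensions two to four. These are the closest results known to us. The distance cost has no such linearization at equal densities, where every 1-Lipschitz function is optimal. For it, the Efron–Stein inequality gives $\operatorname{Var}W(\rho_n)=O(1/n)$; see [10], and [11] for concentration. We know of no earlier determination of the order of this variance, or of $\alpha^*(\rho_n)$, in dimension three.

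Our contribution is Theorem 3.1. It shows that a Poisson equation does emerge for the distance cost, by homogenization, with an effective conductivity $\kappa$. This yields joint limit laws for the potential, the threshold, the gap $W-W^\alpha$ and the cost. The main new estimate is a Hölder bound of exponent $1/2$, up to logarithms, for the potential. Its proof needs no upper bound on the conductances of the linearized problem. The general plan of obtaining a Gaussian limit by homogenizing a linearized equation goes back to Naddaf and Spencer [12].

Section 2 reduces the problem to semi-discrete transport. Section 3 states the theorem and derives it from two propositions, which are proved in Sections 4 and 5. The background lemmas are proved in Appendix A.

## 2 Background on semi-discrete transport

### 2.1 Notations and definitions

Throughout, $n$ is large, $L=n^{1/3}$ and $\ell=\log n$. The positive constants $c,C$ do not depend on $n$. We mostly work on the dilated torus $\mathbb T=(\mathbb R/L\mathbb Z)^3$ of volume $n$, and extend objects on it periodically.

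We write $(F)_A$ for the average of $F$ over $A$, and $Q_s$, $B_s$ for the centered cube of side $s$ and ball of radius $s$. The cube $3A$ is the concentric dilate of $A$. Dyadic scales are the numbers $2^{-k}L$, and dyadic cubes form the corresponding partitions of $\mathbb T$. Let $r_0$ be the dyadic scale in $[\ell^{10},2\ell^{10})$.

A *configuration* is a measure $\xi=\sum_{i\le N}a_i\delta_{x_i}$ with distinct sites and positive masses. Put $S=\sum a_i$ and $v_i=na_i/S$. We denote by $\xi_N$ the configuration with independent uniform sites and independent standard exponential masses.

For weights $\psi\in\mathbb R^N$ let
$$u(y)=\min_i(\psi_i+|y-x_i|).$$
The *cell* $C_i$ is the set where $i$ attains the minimum. It is star-shaped about $x_i$, and its *radius* is $\max_{C_i}|y-x_i|$. For $f\in\mathbb R^N$ put $\bar f=\sum f_i\mathbf 1_{C_i}$. Let $\hat f_i$ be the average of $\bar f$ over the dyadic cube of side $r_0$ containing $x_i$.

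In the coordinates $r=|y-x|$, $r'=|y-x'|$, the volume element of $\mathbb R^3$ is $2\pi rr'\,dr\,dr'/|x-x'|$. Hence, for an interval $I$ and $|x-x'|\le2D$,
$$
\big|\{y:\ |y-x|\le D,\ |y-x|-|y-x'|\in I\}\big|\le CD^3|I|/|x-x'|. \tag{2.1}
$$
In particular, cells overlap in null sets.

For a cube $A$, let $K(A)$ be the average over $y\in A$ of $(1+\#\{i:|x_i-y|\le10\})^2$. Fix a large absolute constant $C_0$. A configuration is *regular* if $\max a_i\le\ell^3$, $S\ge n/2$, and every dyadic cube $A$ of side $r_0$ satisfies
$$K(A)\le C_0,\qquad \sum_{x_i\in A}(1+a_i)\le C_0|A|.$$
It is *admissible* if it comes from a regular one by adding at most two atoms of mass at most $\ell^3$.

### 2.2 Useful results

The first lemma is the usual differential calculus of semi-discrete transport, adapted to the distance cost; compare [13].

**Lemma 2.1.** *For every configuration there are weights $\psi$, unique up to a constant, with $|C_i|=v_i$. They satisfy $u(x_i)=\psi_i$ and are $C^1$ in $v$. Modulo constants, $u$ remains continuous when a mass tends to zero.*

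*There are measures $\Gamma_{ij}=\Gamma_{ji}\ge0$ on $C_i\cap C_j$ such that $\partial_{\psi_j}\int_{C_i}\theta=\int\theta\,d\Gamma_{ij}$ for $j\ne i$ and continuous $\theta$. Their masses $c_{ij}$ depend continuously on the sites and weights. If $C_i$ has radius at most $D$ and $|x_i-x_j|\le2D$, then $c_{ij}\le CD^3/|x_i-x_j|$.*

From now on $u$ denotes this potential. We regard the $c_{ij}$ as conductances and put
$$
\mathcal D(f,g)=\sum_{\{i,j\}}c_{ij}(f_i-f_j)(g_i-g_j),\qquad \mathcal D(f)=\mathcal D(f,f),\qquad \Gamma_f=\sum_{\{i,j\}}(f_i-f_j)^2\Gamma_{ij}.
$$
First variations satisfy $\delta u=\overline{\delta\psi}$ and $\delta v_i=\sum_jc_{ij}(\delta\psi_j-\delta\psi_i)$. Therefore, if $\int\theta=0$,
$$
\mathcal D(g,f)=\int\theta\bar f\ \text{ for all }f\quad\Longrightarrow\quad \delta\int\theta u=-\sum_i g_i\,\delta v_i. \tag{2.2}
$$

The next lemma localizes a concavity argument from the stability theory of transport [14, 15].

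**Lemma 2.2.** *For every cube $A$ of side $r\ge1$,*
$$\int_A|\bar f-(\bar f)_A|^2\le Cr^2K(A)\,\Gamma_f(4A).$$
*This also holds for locally finite tessellations of $\mathbb R^3$ by bounded cells of positive volume.*

**Lemma 2.3.** *For $n-1\le N\le2n$, the configuration $\xi_N$ is regular with probability at least $1-n^Ce^{-\ell^3}$. Every admissible configuration has the following properties.*

1. *If $\bar f$ has mean or median zero, then $\int_E\bar f^2\le C(r_0^2+|E|^{2/3})\mathcal D(f)$ for every $E\subset\mathbb T$.*
2. *If $A$ is a union of dyadic cubes of side $r_0$ and $t\in\mathbb R$, then $\sum_{x_i\in A}(1+a_i)(\hat f_i-t)^2\le C\int_A(\bar f-t)^2$.*
3. *If all cells have radius at most $D\in[r_0,L]$, then $\sum_i a_i(f_i-\hat f_i)^2\le CD^2\mathcal D(f)$.*

The last lemma links two samples to $\xi_n$. Its counting argument is a form of Postnikov's enumeration of trees by degree vectors [16, Section 12]. A related exact description of dual potentials appears in [17].

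**Lemma 2.4.** *Dilate the two samples to $\mathbb T$. There is a 1-Lipschitz function $u$, determined by the points other than $Y_n$, with the following properties. For every position of $Y_n$, it is a Kantorovich potential, and the optimal matching cost is $u(Y_n)$ plus a quantity not depending on $Y_n$. The joint law of $(X_i)$ and $u$, modulo constants, is that of the sites and the potential of $\xi_n$.*

We will also use the following consequence of the Cauchy–Schwarz inequality, valid for $1/n\le a\le\ell^3$:
$$
\Big(\int_{1/n}^a(|F|+|G|)\,db\Big)^2\le C\int_0^a(aF^2+\ell\, b\,G^2)\,db. \tag{2.3}
$$

## 3 The scaling limit from UOT to OT

### 3.1 Problem description

Let $(e_j)_{j\ge1}$ be the orthonormal basis of mean-zero functions on $\mathbb T^3$ consisting of $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. Write $-\Delta e_j=\lambda_je_j$, with $\lambda_j$ nondecreasing, and let $\zeta_j$ be independent standard Gaussians. With $\kappa$ defined in (5.2), put
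$$
U=\frac{\sqrt2}{\kappa}\sum_j\frac{\zeta_j}{\lambda_j}e_j,\qquad
\mathcal E(\beta,V)=\inf\Big\{\frac\kappa2\int_{\mathbb T^3}|\nabla w|^2:\ w\in C^\infty,\ \|V+w\|_\infty\le\beta\Big\}.
$$
The field $U$ is almost surely continuous.

**Theorem 3.1.** *We have $0<\kappa<\infty$. Let $\rho_n=\nu_n-\mu_n$ come from two independent uniform samples of size $n$ on $\mathbb T^3$. Let $\varphi_n$ be any measurable choice of a mean-zero Kantorovich potential for the Euclidean distance. Then, jointly in law:*

1. *$n^{1/6}\varphi_n\to U$ in $C(\mathbb T^3)$;*
2. *$n^{1/6}\alpha^*(\rho_n)\to\frac12\operatorname{osc}U$;*
3. *$n^{2/3}\big(W(\rho_n)-W^{\beta n^{-1/6}}(\rho_n)\big)\to\mathcal E(\beta,U)$, locally uniformly in $\beta\in(0,\infty)$;*
4. *$n^{2/3}\big(W(\rho_n)-\mathbb EW(\rho_n)\big)\to\kappa^{-1}\sum_j(\zeta_j^2-1)/\lambda_j$.*

*Moreover, $n^{4/3}\operatorname{Var}W(\rho_n)\to2\kappa^{-2}\sum_j\lambda_j^{-2}$.*

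The proof rests on two propositions about $\xi_n$.

**Proposition 3.1.** *With probability at least $1-e^{-\ell^2}$, all cells have radius at most $\ell^C$, and*
$$|u(x)-u(y)|\le\ell^C(1+|x-y|^{1/2})\quad\text{for all }x,y. \tag{3.1}$$
*Moreover, for $0<\delta\le1$,*
$$\mathbb E\sup_{|x-y|\le\delta L}|u(x)-u(y)|^2\le C\delta^{1/2}L+\ell^C. \tag{3.2}$$

**Proposition 3.2.** *We have $0<\kappa<\infty$. Fix $j$ and put $\phi(x)=Le_j(x/L)$. Let $g$ solve the equation in (2.2) with $\theta=-\kappa\Delta\phi$ and $\int\bar g=0$. Then $(nL^2)^{-1}\int|\bar g-\phi|^2\to0$ in probability.*

### 3.2 Linearization

Take $u$ from Lemma 2.4 with mean zero, and put $u_n(x)=L^{-1/2}u(Lx)$. Then $n^{-1/6}u_n$ is a Kantorovich potential of $\rho_n$. We first show that the choice of potential does not matter.

**Lemma 3.1.** *The set of mean-zero Kantorovich potentials of $\rho_n$ has diameter $o_P(n^{-1/6})$ in the uniform norm.*

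*Proof.* Work on $\mathbb T$. Let $u^k$ be the mean-zero function of Lemma 2.4 with $Y_k$ omitted instead of $Y_n$. Moving $Y_k$ to $y$ changes the cost by $u^k(y)-u^k(Y_k)$. So every Kantorovich potential $\varphi$ satisfies
$$u^k(y)-u^k(Y_k)-\varphi(y)+\varphi(Y_k)\ge0. \tag{3.3}$$
With probability tending to one, all $u^k$ satisfy (3.1) and every point is within distance $\ell$ of some $Y_k$. Then all potentials satisfy (3.1) with a larger $C$.

If $\varphi$ has mean zero, the average of (3.3) over $y$ and $k$ is at most
$$H=-\frac1n\sum_ku^k(Y_k)+L\,W(\nu_n-dx).$$
Thus $H\ge0$. The first term has expectation zero, so $\mathbb EH\le C$ by the classical bound $\mathbb EW(\nu_n-dx)\le Cn^{-1/3}$ [3]. Centering a nonnegative function at most doubles its $L^1$ norm. Hence any two mean-zero potentials satisfy $(|\varphi-\varphi'|)_{\mathbb T}\le4H$. Comparing them with their averages on cubes of side $R=L^{6/7}$ gives
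$$\|\varphi-\varphi'\|_\infty\le\ell^CR^{1/2}+4H(L/R)^3=o_P(L^{1/2}).\qquad\square$$

**Lemma 3.2.** *For each $j$, $\ \kappa\lambda_j\int u_ne_j-\sqrt n\int e_j\,d\rho_n\to0$ in $L^2(\mathbb P)$.*

*Proof.* With $\phi,\theta,g$ as in Proposition 3.2, put $\Psi(\xi)=\int\theta u+\sum v_i\phi(x_i)$. Translation invariance gives $\mathbb E\Psi(\xi_n)=0$. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi(\xi_n)\le n\,\mathbb E(\Psi(\xi_n)-\Psi(\xi_{n-1}))^2.$$
Since $|\Psi|\le n^C$, we may restrict this expectation to regular $\xi_{n-1}$ and $a_n\le\ell^3$.

Let the last mass $b$ grow from $0$ to $a_n$. Let $D$ be the larger of $r_0$ and the largest cell radius. By (2.2),
$$\frac{d\Psi}{db}=-\frac nS\Big(g_n-\phi(x_n)+\frac1n\sum_iv_i\phi(x_i)\Big).$$
The last term in the bracket is $O(D)$, because $\int\phi=0$ and $|\nabla\phi|\le C$. Lemma 2.3(1) gives $\mathcal D(g)\le Cn$, $\int\bar g^2\le CnL^2$ and $|g_n|\le Cr_0\sqrt{n/b}$. So the range $b<1/n$ contributes $O(r_0)$.

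On the remaining range apply (2.3) with $G=g_n-\hat g_n$, and integrate against $e^{-a_n}da_n$. Since $\int_b^\infty ae^{-a}da=(1+b)e^{-b}$, exchangeability gives
$$
\operatorname{Var}\Psi\le Cnr_0^2+C\,\mathbb E\,\mathbf 1_{\rm adm}\Big[\sum_i(1+a_i)(\hat g_i-\phi(x_i))^2+\ell\sum_ia_i(g_i-\hat g_i)^2+nD^2\Big].
$$
By Lemma 2.3 and Proposition 3.1, this is at most $n\ell^C+C\,\mathbb E\,\mathbf 1_{\rm adm}\int|\bar g-\phi|^2$. By Proposition 3.2 and bounded convergence it is $o(nL^2)$.

Return to $\mathbb T^3$ and put $H_n=\kappa\lambda_j\int u_ne_j$. We have shown that $H_n+n^{-1/2}\sum v_ie_j(X_i)\to0$ in $L^2$. The $v_i$ are independent of the $X_i$, have bounded fourth moments, and satisfy $\mathbb Ev_i=1$ and $\mathbb Ev_i^2\to2$. Put $A_n=\sqrt n\int e_j\,d\mu_n$ and $A_n'=\sqrt n\int e_j\,d\nu_n$. Then $H_n^2$ is uniformly integrable, $\mathbb EH_n^2\to2$ and $\mathbb EH_nA_n\to-1$.

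Exchanging the two samples changes the sign of the potentials. So Lemma 3.1 and uniform integrability give $\mathbb EH_nA_n'\to1$. Therefore
$$\mathbb E(H_n-A_n'+A_n)^2\to2+1+1-2-2=0.\qquad\square$$

### 3.3 Convergence

*Proof of Theorem 3.1.* By (3.2), $(u_n)$ is tight in $C(\mathbb T^3)$. Lemma 3.2 and the central limit theorem identify its limit as $U$, jointly with $\sqrt n\int e_j\,d\rho_n\to\sqrt2\zeta_j$. Lemma 3.1 and (1.2) now give (1) and (2).

For (4), put
$$P_J=\frac n{2\kappa}\sum_{j\le J}\lambda_j^{-1}\Big(\int e_j\,d\rho_n\Big)^2,$$
and let $u_n^J$ be the projection of $u_n$ on $e_1,\dots,e_J$. Replace $Y_n$ by an independent copy $Y'$. By Lemma 2.4, $n^{2/3}W(\rho_n)$ changes by $n^{-1/2}(u_n(Y')-u_n(Y_n))$. By Lemma 3.2, $P_J$ changes by $n^{-1/2}(u_n^J(Y')-u_n^J(Y_n))$, up to an error $o(n^{-1/2})$ in $L^2$. The Efron–Stein inequality and the symmetry of the samples give
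$$\limsup_n\operatorname{Var}(n^{2/3}W(\rho_n)-P_J)\le C\limsup_n\mathbb E\|u_n-u_n^J\|_2^2.$$
By (3.2) the right side tends to zero as $J\to\infty$. For fixed $J$, $P_J$ converges in law and in moments to $\kappa^{-1}\sum_{j\le J}\zeta_j^2/\lambda_j$. Since $\sum\lambda_j^{-2}<\infty$, this proves (4) and the limit of the variance.

For (3), fix a mean-zero trigonometric polynomial $f$ and put $w_f=\kappa^{-1}(-\Delta)^{-1}f$. Give each $Y_k$ an independent uniform label in $[0,1]$, and an independent destination with density proportional to $f_+$. For $t\in[0,1]$, form $\rho^t$ from $\rho_n$ by moving $Y_k$ to its destination if its label is below $tf_-(Y_k)/\sqrt n$.

The new sample has density $1+tf/\sqrt n$, so its likelihood ratio is bounded in $L^2$. Tightness and convergence in probability therefore transfer to it. Let $u_n^t$ be the analogue of $u_n$ for $\rho^t$. Lemma 3.2 yields
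$$\|u_n^t-u_n-tw_f\|_\infty=o_P(1).$$
For $s<t$, the measure $\sqrt n(\rho^t-\rho^s)$ converges weakly in probability to $(t-s)f$, and its total variation converges to $(t-s)\|f\|_1$. Duality gives
$$\sqrt n\int u_n^s\,d(\rho^t-\rho^s)\le n^{2/3}(W(\rho^t)-W(\rho^s))\le\sqrt n\int u_n^t\,d(\rho^t-\rho^s).$$
Summing over a fine partition of $[0,1]$, we obtain
$$n^{2/3}(W(\rho^1)-W(\rho_n))=\int u_nf+\frac12\int fw_f+o_P(1). \tag{3.4}$$

Let $\mathcal E_n(\beta)$ be the rescaled gap in (3). By (1.1), $W^\alpha(\rho_n)\le W(\rho^1)+\alpha|\rho^1-\rho_n|(\mathbb T^3)$. Hence
$$\mathcal E_n(\beta)\ge-\int u_nf-\frac12\int fw_f-\beta\|f\|_1-o_P(1). \tag{3.5}$$
Conversely, let $w=w_f+b$ with $b$ constant, and consider the event $\|u_n+w\|_\infty\le\beta-\varepsilon$. Outside a part of it of vanishing probability, $n^{-1/6}(u_n^1+b)$ is a competitor in (1.1). There (3.4) gives
$$\mathcal E_n(\beta)\le\frac12\int fw_f+o_P(1)=\frac\kappa2\int|\nabla w|^2+o_P(1). \tag{3.6}$$

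For continuous $V$ and $\beta>0$, the problem defining $\mathcal E(\beta,V)$ has a strictly feasible point. By convexity, $\mathcal E$ is continuous, and its infimum may be taken over strictly feasible trigonometric polynomials. Fenchel–Rockafellar duality gives
$$\mathcal E(\beta,V)=\sup_f\Big\{-\int Vf-\frac12\int fw_f-\beta\|f\|_1\Big\}.$$
Here $f$ ranges over measures of zero mass and finite energy. By Fejér approximation, mean-zero trigonometric polynomials give the same supremum.

By tightness, finitely many $f$ and $w$ achieve both extrema for $V=u_n$ within $\varepsilon$, with probability at least $1-\varepsilon$. Thus (3.5) and (3.6) give $\mathcal E_n(\beta)-\mathcal E(\beta,u_n)=o_P(1)$. Monotonicity in $\beta$ makes this locally uniform. All four quantities have been approximated by continuous functions of $u_n$, so they converge jointly. $\square$

## 4 Regularity of the potential

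Fix dyadic scales $R\in[r_0^3,L]$ and $D\in[r_0,L]$, and a cube $Q$ of side $R$. In this section $\theta=\mathbf 1_Q/|Q|-1/n$ and $\Psi(\xi)=\int\theta u$. Let $g$ solve the equation in (2.2), with $\bar g$ of median zero. Let $q_N(D)$ be the probability that some cell of $\xi_N$ has radius greater than $D$. Note that $q_N(L)=0$.

### 4.1 A deterministic estimate

For dyadic $s\in[R,L]$ put
$$
\Theta_{ij}=s^{-3}\mathbf 1_{x_j-x_i\in Q_s}\big[(a_i+a_j)(\hat g_i-\hat g_j)^2+\ell a_i(g_i-\hat g_i)^2+\ell a_j(g_j-\hat g_j)^2\big].
$$

**Lemma 4.1.** *For admissible configurations, $|g_i|+|(\bar g)_{\mathbb T}|\le C(r_0a_i)^{-1/2}$. If all radii are at most $D$, then $\sum_{i\ne j}\Theta_{ij}\le C(s+\ell D^2/R)$.*

*Proof.* Since $\mathcal D(g)=\int\theta\bar g$, Lemma 2.3(1) gives $\mathcal D(g)\le C/R$. Applying it again with $E=C_i$ and $E=\mathbb T$ proves the first claim.

We next use Stampacchia's truncation. Let $g^t$ be $g$ truncated at $\pm t$, and let $E_t=\{|\bar g|\ge t\}$. Then $\mathcal D(g^t)\le\mathcal D(g,g^t)\le2t$, so $t|E_t|\le C(r_0^2+|E_t|^{2/3})$. Hence $|E_t|\le Ct^{-3}$ for $t\le1/R$.

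Lemma 2.3(1) now gives $\int_{E_{1/R}}\bar g^2\le CR$. Summing over dyadic levels gives $\int_{E_{1/s}}\bar g^2\le Cs$. By Lemma 2.2, the dyadic cubes $A$ of side $s$ satisfy
$$\sum_A\int_{3A}|\bar g-(\bar g)_{3A}|^2\le Cs^2\mathcal D(g^{1/s})+C\int_{E_{1/s}}\bar g^2\le Cs.$$
Use $a_i+a_j\le(1+a_i)(1+a_j)$ and $\sum_{x_j\in3A}(1+a_j)\le Cs^3$. Lemma 2.3(2) then bounds the sum of the first terms of $\Theta_{ij}$ by $Cs$. Lemma 2.3(3) bounds the rest by $C\ell D^2/R$. $\square$

### 4.2 Increments

An increment of $u$ is the change in $\Psi$ when the whole configuration is translated. We translate the atoms one at a time. Each move is made by transferring mass gradually between the two positions. Because the masses are exponential, the intermediate configurations are described by the same random model with one more atom.

**Lemma 4.2.** *Let $n\le N<2n$, $|z|\le20R$ and $M^2=R\log(2L/R)+\ell D^2/R$. For $\xi_N$ and $\tau>0$,*
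$$\mathbb P\big(|(u)_{Q-z}-(u)_Q|\ge\tau M\big)\le Ce^{-c\tau}+\epsilon_*,\qquad \epsilon_*=n^C(e^{-\ell^3}+q_{N+1}(D)).$$

*Proof.* The exponent in $\epsilon_*$ may grow from line to line. For functions on $\mathbb T$ put
$$[h]_s^2=s^{-3}\int_{\mathbb T}\int_{Q_s}|h(x+y)-h(x)|^2\,dy\,dx.$$
The Fourier multiplier of this form is at least $c\min(1,s^2|k|^2)$. For $k\in(2\pi/L)\mathbb Z^3$ we also have $|e^{ik\cdot z}-1|\le C\sum_s(R/s)\min(1,s^2|k|^2)$, where $s$ runs over the dyadic scales in $[R,L]$. Thus
$$\Big|\int F(x)(h(x+z)-h(x))\,dx\Big|\le C\sum_s\frac Rs[F]_s[h]_s. \tag{4.1}$$

Give the atoms independent uniform times $t_i\in(0,1)$. Let $\xi^t_N$ be $\xi_N$ with the atoms having $t_i<t$ translated by $z$. For fixed $t$ it has the law of $\xi_N$. The increment in the lemma is $Z_N=\Psi(\xi^1_N)-\Psi(\xi_N^0)$.

Let $\mathcal R$ be the event that $\xi^t_{N-1}$ is regular for all $t$. Given the times, there are only $N$ such configurations, so $\mathbb P(\mathcal R^c)\le\epsilon_*$. By (2.2) and Lemma 4.1, adding an atom through admissible configurations changes $\Psi$ by at most $1$. Hence, on $\mathcal R$, adding each of the next two atoms changes $Z$ by at most $2$, provided their masses are at most $\ell^3$.

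Fix $k\ge0$ and $H\ge8$, and put $\Phi(x)=\min(1,(x-k)_+/H)$. Let
$$h_t(x)=\Psi(\xi^t_{N-1}+a_N\delta_x),\qquad F(x)=\Phi(h_1(x+z)-h_0(x)).$$
The variable $Z_N$ is the sum of the $N$ jumps of $t\mapsto\Psi(\xi_N^t)$. By exchangeability,
$$\mathbb EZ_N\Phi(Z_N)=\frac Nn\,\mathbb E\int F(x)\big(h_{t_N}(x+z)-h_{t_N}(x)\big)\,dx.$$
The left side is at least $H\,\mathbb P(Z_N\ge k+H)$, and $[F]_s\le([h_0]_s+[h_1]_s)/H$. On $\mathcal R\cap\{a_N\le\ell^3\}$, the function $F$ vanishes unless the event $\mathcal G=\mathcal R\cap\{Z_{N-1}\ge k-2\}$ occurs. Since $|\Psi|\le L$, (4.1) gives
$$
\mathbb P(Z_N\ge k+H)\le\frac C{H^2}\sum_s\frac Rs\sup_t\mathbb E\,\mathbf 1_{\mathcal G}\mathbf 1_{a_N\le\ell^3}[h_t]_s^2+\epsilon_*. \tag{4.2}
$$

Fix $t$, and let $x'-x\in Q_s$ and $a=a_N$. Consider the configurations $\xi^t_{N-1}+(a-b)\delta_x+b\delta_{x'}$ for $0<b<a$. By (2.2),
$$h_t(x')-h_t(x)=\frac nS\int_0^a(g_N-g_{N+1})\,db.$$
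By Lemma 4.1, the range $\min(b,a-b)<1/n$ contributes $O(n^{-1/2})$. Applying (2.3) in $b$ and in $a-b$ gives
$$|h_t(x')-h_t(x)|^2\le\frac Cn+Cs^3\int_0^a\Theta_{N,N+1}\,db.$$
With $b'=a-b$ we have $e^{-a}\,da\,db=e^{-b}e^{-b'}\,db\,db'$. So the expectation in (4.2) is at most
$$C\,\mathbb P(\mathcal G)+Cn^2\,\mathbb E\,\mathbf 1_{\mathcal G'}\Theta_{N,N+1}(\xi^t_{N+1}),\qquad \mathcal G'=\{\xi_{N+1}^t\text{ admissible},\ Z_{N+1}\ge k-6\}.$$
The event $\mathcal G'$ is symmetric in all $N+1$ atoms. We may therefore replace $n^2\Theta_{N,N+1}$ by $\sum_{i\ne j}\Theta_{ij}$ and apply Lemma 4.1, using $L$ in place of $D$ when some radius exceeds $D$. Both $\mathcal G$ and $\mathcal G'$ have probability at most $\mathbb P(Z_N\ge k-8)+\epsilon_*$. Hence
$$\mathbb P(Z_N\ge k+H)\le C(M/H)^2\,\mathbb P(Z_N\ge k-H)+\epsilon_*.$$
Take $H$ to be a large multiple of $M$ and iterate in $k$. The same argument applies to $-Z_N$. $\square$

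*Proof of Proposition 3.1.* Let $D\ge32r_0^3$ and $R=D/32$. If a cell has radius greater than $D/2$, then $u$ has slope one on a segment of length $16R$. The averages of $u$ on the dyadic cubes of side $R$ containing its endpoints differ by at least $12R$. Here $M^2\le C\ell R$ and $R\ge\ell^{30}$. So Lemma 4.2 and a union bound give
$$q_N(D/2)\le n^C(e^{-\ell^3}+q_{N+1}(D)).$$
Start from $q_N(L)=0$ and iterate at most $\ell$ times. We obtain $q_n(D_0)+q_{n+1}(D_0)\le e^{-\ell^3/2}$ for a dyadic $D_0\in[16r_0^3,32r_0^3)$.

Now apply Lemma 4.2 with $N=n$, $D=D_0$ and $R\ge\ell D_0$. Then $M^2\le CR\log(2L/R)$. Let $O_R$ be the largest difference between averages of $u$ on touching dyadic cubes of side $R$. There are $O((L/R)^3)$ such pairs, so
$$\|O_R\|_{L^2(\mathbb P)}\le CR^{1/2}\log^{3/2}(2L/R).$$
Also, with probability at least $1-e^{-\ell^3/4}$, we have $O_R\le\ell^4R^{1/2}$ for all these $R$. An average over a cube is the mean of the averages over its eight children, and $u$ is 1-Lipschitz. Therefore
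$$\sup_{|x-y|\le R}|u(x)-u(y)|\le C\ell D_0+C\sum_{\ell D_0\le s\le R}O_s,$$
with $s$ dyadic. This proves (3.1) and (3.2). $\square$

## 5 Homogenization of the cell network

### 5.1 The infinite network

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^3$, with independent standard exponential masses.

**Lemma 5.1.** *The process $\Pi$ determines a locally finite tessellation by bounded cells with $|C_i|=a_i$, compatibly with translations and the symmetries of the cube. One can couple $\xi_n$ with $\Pi$ so that, in every fixed ball, the atoms agree with probability tending to one. Under this coupling the increments of $u$, the cells and the conductances converge locally in probability.*

*The largest radius of a cell meeting $B_1$ has moments bounded uniformly in $n\le\infty$, and*
$$\sum_{x_i\in Q_1}\sum_jc_{ij}(1+|x_j-x_i|^2)\quad\text{is uniformly integrable.} \tag{5.1}$$

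*Proof.* Let $T(y)$ be the site whose cell contains $y$, taking the nearest periodic copy. Then $\nabla u=(y-T)/|y-T|$ almost everywhere.

For each $k$, tile $\mathbb R^3$ by cubes of side $2^k$, with an independent uniform shift. Regard each tile as a torus, and give the points of $\Pi$ in it cells with volumes proportional to their masses. Call the results $u_{(k)}$ and $T_k$, defined arbitrarily on empty tiles. Proposition 3.1 applies to a tile after conditioning on its number of points and rescaling.

*Step 1: comparison.* Put $r=L^{1/3}$. Consider two models, each either a tiling or $\xi_n$, with side lengths in $[L/2,2L]$. Suppose that with probability $1-O(L^{-1/2})$ their atoms agree in $B_{2r}$ and no tile boundary meets that ball.

Outside an event of probability $O(L^{-1/2})$, the following also hold in $B_{2r}$. Radii are at most $\ell^C$, and $|v_i-v_i'|\le v_i/L$. After adding a constant, $w=\psi'-\psi$ satisfies $|w|\le\ell^Cr^{1/2}$.

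Take a cutoff $\gamma\ge0$ supported in $B_r$, equal to $1$ on $B_{2r/3}$, with $|\nabla\gamma|\le C/r$. The identity
$$\int\big[(\gamma w)(T)-(\gamma w)(T')\big]=\sum_i(v_i-v_i')\gamma(x_i)w_i$$
gives $\int\gamma(T)(w(T)-w(T'))\le\ell^Cr^{5/2}$. On $C_i\cap C_j'$ we have
$$w_i-w_j\ge\psi_j+|y-x_j|-\psi_i-|y-x_i|\ge0.$$
So the part of $B_{r/2}$ where $w(T)-w(T')>r^{-1/4}$ has volume at most $\ell^Cr^{11/4}$. By (2.1), the rest of $\{T\ne T'\}\cap B_{r/2}$ has volume at most $\ell^Cr^{-1/4}\sum|x_i-x_j|^{-1}$. This sum runs over pairs in $B_r$ at distance at most $\ell^C$, and its expectation is at most $\ell^Cr^3$. Hence
$$\mathbb E\,|\{T\ne T'\}\cap B_{r/2}|\le CL^{-c}r^3.$$

*Step 2: the limit.* By stationarity, $\mathbb P(T_k(y)\ne T_{k+1}(y))\le C2^{-ck}$. Thus $T_k$ stabilizes almost everywhere to a map $T_\infty$, and $u_{(k)}-u_{(k)}(0)$ converges locally uniformly. By the zero–one law for the independent shifts, the limit depends only on $\Pi$. It inherits the stated symmetries.

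The Poisson approximation of the binomial law couples $\xi_n$ with $\Pi$ in $B_{2r}$, with failure probability $O(r^6/n)=O(1/L)$. Apply Step 1 with $2^k\le L<2^{k+1}$, and translate everything by an independent uniform point of $B_{r/4}$. This preserves the laws and gives
$$\mathbb P(T(y)\ne T_\infty(y))\le CL^{-c}\quad\text{for }y\in B_{r/4}.$$

*Step 3: radii.* Let $\mathcal A_R$ be the event that $u$ has slope one on a segment of length $R$ in $\overline B_{3R}$. We claim that $\mathbb P(\mathcal A_R)\le C_qR^{-q}$ for every $q$, uniformly in $n\le\infty$.

Take $k=\lfloor R^c\rfloor$ with $c$ small. If $2^k\ge L$, the claim follows from (3.1), since $\mathcal A_R$ is empty for $R>L$. Otherwise (3.1) gives $\operatorname{osc}_{B_{3R}}u_{(k)}\le R/2$, except with probability $C2^{-ck}$. On $\mathcal A_R$ the 2-Lipschitz function $u-u_{(k)}$ then oscillates by at least $R/2$. Morrey's inequality forces $|\{T\ne T_k\}\cap B_{3R}|\ge cR^3$. By Step 2 this has probability at most $C2^{-ck}$, which proves the claim.

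Off $\mathcal A_R$, the cells meeting $B_1$ have radius at most $R$. Failure of $\mathcal A_R$ is stable under uniform convergence. So the limiting cells are bounded and locally finite, and they have volumes $a_i$ by bounded convergence. Lemma 2.1 gives convergence of the conductances.

Off $\mathcal A_R$, the sum in (5.1) is at most $CR^5\sum|x_i-x_j|^{-1}$, taken over distinct $x_i\in Q_1$ and $x_j\in B_{3R}$. This has $L^2$ norm $O(R^8)$. By Hölder's inequality and the claim, the sum in (5.1) is bounded in $L^{3/2}$. $\square$

### 5.2 The effective conductivity

We follow the variational method of stochastic homogenization [18]. For a stationary field on the edges of the infinite network, put $\langle h\rangle=\frac12\mathbb E\sum_{x_i\in Q_1}\sum_jh_{ij}$. Define
$$\kappa|p|^2=\inf_\chi\big\langle c_{ij}\,(p\cdot(x_j-x_i)+\chi_j-\chi_i)^2\big\rangle. \tag{5.2}$$
Here $\chi_i=\chi(\Pi-x_i)$, with $\chi$ bounded and depending on a bounded window. The infimum is a finite quadratic form in $p$, and it is scalar by cubic symmetry.

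The fields $p\cdot(x_j-x_i)+\chi_j-\chi_i$ of a minimizing sequence converge, in the weighted $L^2$ norm, to a field $h^p$ that is linear in $p$. By orthogonality, the current $J^p_{ij}=c_{ij}h^p_{ij}$ satisfies
$$\sum_jJ^p_{ij}=0,\qquad\langle J^p_{ij}(x_j-x_i)\rangle=\kappa p,\qquad\langle c_{ij}(h^p_{ij})^2\rangle=\kappa|p|^2. \tag{5.3}$$
The network is ergodic, since it is a translation-covariant function of $\Pi$.

Let $\mathcal D_A$ be the part of $\mathcal D$ with both sites in $A$. Let $\gamma\ge0$ be smooth, even and compactly supported in the interior of $Q_1$, with $\int\gamma=1$. Put $\gamma_r=r^{-3}\gamma(\cdot/r)$.

**Lemma 5.2.** *Almost surely, in the infinite network,*
$$\limsup_{r\to\infty}\ \sup\big\{\kappa|\nabla(\gamma_r*\bar f)(0)|^2:\ \mathcal D_{Q_r}(f)\le r^3\big\}\le\int\gamma^2.$$

*Proof.* Take any sequence of such $f$ with $r\to\infty$. By Lemma 5.1, the cells meeting $Q_r$ have radius $o(r)$. Apply Lemma 2.2 on overlapping cubes of side $\delta r$, where $K$ is eventually bounded by the ergodic theorem. It shows that the functions $\bar f(r\,\cdot)/r$ are precompact in $L^2_{\rm loc}(Q_1)$ modulo constants. Pass to a subsequence with limit $F$.

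Truncate $f$ at $\pm Mr$. This does not increase the energy, and it replaces $F$ by its truncation $F^M$. Let $|p|=1$ and $\gamma_i=\gamma(x_i/r)$. Since $J^p$ is divergence free,
$$
r^{-3}\sum_{\{i,j\}}J^p_{ij}\frac{f_i+f_j}2(\gamma_j-\gamma_i)=-r^{-3}\sum_{\{i,j\}}J_{ij}^p\frac{\gamma_i+\gamma_j}2(f_j-f_i).
$$
By Cauchy–Schwarz and the ergodic theorem, the right side is at most $(\kappa\int\gamma^2)^{1/2}+o(1)$ in absolute value.

The left side tends to $\kappa\int F^Mp\cdot\nabla\gamma$. To see this, replace $f_i/r$ by $G(x_i/r)$, where $G$ is continuous, bounded by $M$ and close to $F^M$ in $L^1$. Then apply the ergodic theorem and (5.3). The replacement error is weighted by the integrable field $w_i=\sum_j|J_{ij}^p||x_j-x_i|$. It is small because $w_i\le Ha_i+w_i\mathbf 1_{w_i>Ha_i}$ for every $H$, and $|C_i|=a_i>0$.

Letting $M\to\infty$ gives $\kappa|\int F\nabla\gamma|^2\le\int\gamma^2$. Finally, $\nabla(\gamma_r*\bar f)(0)\to-\int F\nabla\gamma$ for the untruncated functions. $\square$

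*Proof of Proposition 3.2.* Write $\lambda$ for the eigenvalue, so that $\int|\nabla\phi|^2=\lambda n$. Fix $\varepsilon>0$.

*Step 1: a competitor.* Choose a bounded local vector field $\chi$ such that $p\cdot\chi$ achieves (5.2) within $\varepsilon|p|^2$ for all $p$. On the torus put $f_i=\phi(x_i)+\nabla\phi(x_i)\cdot\chi_i$. With probability tending to one, $\|\bar f-\phi\|_\infty\le\ell^C$, and on every edge
$$f_j-f_i=\nabla\phi(x_i)\cdot(x_j-x_i+\chi_j-\chi_i)+O(\ell^C/L).$$
Average the energy over the translates of $Q_r$, on which $\nabla\phi$ is asymptotically constant. Let $n\to\infty$ using stationarity and Lemma 5.1, and then $r\to\infty$ using the $L^1$ ergodic theorem. This gives
$$\mathcal D(f)\le(\kappa+\varepsilon)\lambda n+o_P(n). \tag{5.4}$$
Lemma 2.3(1) gives $\mathcal D(f)\ge cn$ with probability tending to one, where $c$ does not depend on $\varepsilon$. Hence $\kappa>0$.

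*Step 2: the energy of $g$.* Choose $\gamma$ with $\int\gamma^2<1+\varepsilon$. Call $z\in\mathbb T$ *good* if all site functions $h$ satisfy
$$\kappa|\nabla(\gamma_r*\bar h)(z)|^2\le(1+2\varepsilon)r^{-3}\mathcal D_{z+Q_r}(h).$$
Lemmas 5.1 and 5.2 give $\lim_r\limsup_n\mathbb P(0\text{ is bad})=0$. Indeed, for fixed large $r$, with high probability the cells near the support of $\gamma_r$ are connected by edges within $Q_r$, by Lemma 2.2. So the finite-dimensional inequality of Lemma 5.2 is stable under small changes of the cells and conductances.

Put $G=\gamma_r*\bar g$. Integrating over good points gives $\kappa\int_{\rm good}|\nabla G|^2\le(1+2\varepsilon)\mathcal D(g)$. At every point, Lemma 2.2 gives
$$|\nabla G(z)|^2\le C_\gamma K(z+Q_r)\,r^{-3}\Gamma_g(z+4Q_r).$$
Consequently
$$\int_{\rm bad}|\nabla G|\le C_\gamma\Big(\int_{\rm bad}K(z+Q_r)\,dz\Big)^{1/2}\mathcal D(g)^{1/2}.$$
The second moment of $K(Q_r)$ is uniformly bounded. So for large $r$, and then large $n$, this is at most $\varepsilon(n\mathcal D(g))^{1/2}$ with probability at least $1-\varepsilon$.

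Since $\gamma_r*\phi=(1+o(1))\phi$, the equation for $g$ gives $\mathcal D(g)=(\kappa+o(1))\int\nabla\phi\cdot\nabla G$. Splitting this integral into good and bad points, we obtain
$$\mathcal D(g)\le(\kappa+C\varepsilon)\lambda n \tag{5.5}$$
with probability at least $1-\varepsilon$.

*Step 3: conclusion.* The equation also gives $\mathcal D(g,f)=\kappa\lambda n+o_P(n)$. Together with (5.4) and (5.5), this yields $\mathcal D(g-f)\le C\varepsilon n$ with probability at least $1-2\varepsilon$ for large $n$. Lemma 2.3(1) then gives $\int|\bar g-\phi|^2\le C\varepsilon nL^2$, outside a further event of vanishing probability. Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

## 6 Conclusions

For two uniform samples on the three-dimensional torus, UOT reduces to OT at a random penalty of order $n^{-1/6}$. This lies far below the worst-case threshold, which is of order one, and far above the mean matching distance $n^{-1/3}$. One Gaussian field determines the threshold, the gap below it and the fluctuations of the cost. We have not computed $\kappa$ or obtained a rate of convergence. Other dimensions, non-uniform densities and domains with boundary are not covered.

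## Appendix A Proofs of the background lemmas

*Proof of Lemma 2.1.* The concave function $\psi\mapsto\int u$ has gradient $(|C_i|)_i$. So the required weights are the maximizers of $\int u-\sum v_i\psi_i$, which exist by Kantorovich duality. By complementary slackness, any two maximizers have the same cells almost everywhere, and hence the same $\nabla u$. This uniqueness of $u$ also holds when some $v_i=0$. Together with compactness it gives continuity.

All cells have positive volume exactly when $|\psi_i-\psi_j|<|x_i-x_j|$ for $i\ne j$, and then $u(x_i)=\psi_i$. Lift the sites to $\mathbb R^3$ and fix $i$. For $j\ne i$ put $b=x_j-x_i$ and $t=\psi_i-\psi_j$. Squaring $r+t\le|r\sigma-b|$ shows that
$$C_i=\{x_i+r\sigma:\ \sigma\in S^2,\ 0\le r\le1/\max_j\Lambda_j(\sigma)\},\qquad\Lambda_j(\sigma)=\frac{2(t+\sigma\cdot b)}{|b|^2-t^2}.$$
Only finitely many $j$ matter. The map $(t,b)\mapsto(t,b)/(|b|^2-t^2)$ is an involution, so distinct $j$ give distinct affine functions $\Lambda_j$. These agree only on null subsets of $S^2$.

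Differentiating in polar coordinates, with dominated convergence, gives the $C^1$ dependence of the cell integrals on $\psi$, the measures $\Gamma_{ij}$ and the continuity of $c_{ij}$. Symmetry follows from $\int_{C_i}\theta=\partial_{\psi_i}\int\theta u$. The bound on $c_{ij}$ follows from (2.1) by lowering $\psi_j$.

Finally, the proof of Lemma 2.2 uses only these facts, and shows that $\mathcal D$ vanishes only on constants. The inverse function theorem gives the $C^1$ dependence on $v$. $\square$

*Proof of Lemma 2.2.* First let $Q$ be a cube of side at most $7$ whose boundary is null for all $\Gamma_{ij}$. Let $K_Q-1$ be the number of sites within distance $1$ of $Q$. Let $V(y)$ be the sum of the distances from $y$ to these sites, plus half the squared distance from $y$ to the center of $Q$.

Each function $|y-x_i|-V(y)$ is concave on $Q$. So, if $u_\tau$ has weights $\psi+\tau f$, then $u_\tau(y)-V(y)$ is jointly concave in $(\tau,y)$. By Prékopa's theorem, $\log\int_Qe^{(u_\tau-V)/K_Q}$ is concave in $\tau$. Its second derivative at $0$ is
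$$K_Q^{-2}\operatorname{Var}_\pi(\bar f)-K_Q^{-1}\int_Q\pi\,d\Gamma_f,$$
where $\pi$ is the probability density on $Q$ proportional to $e^{(u-V)/K_Q}$. Since $\operatorname{osc}_Q(u-V)\le CK_Q$, we get
$$\int_Q|\bar f-(\bar f)_Q|^2\le CK_Q\Gamma_f(Q).$$

Now partition $A$ into cubes $Q_0$ of side in $[1,2]$, and let $Q$ be a slight enlargement of $3Q_0$. Let $F$ be a mollification of $\bar f$ at scale $1$. Then
$$\sup_{Q_0}|\nabla F|^2+\int_{Q_0}|\bar f-F|^2\le CK_Q\Gamma_f(Q).$$
The Sobolev–Poincaré inequality $\|F-(F)_A\|_{L^2(A)}\le C\|\nabla F\|_{L^{6/5}(A)}$ and Hölder's inequality give
$$\int_A|\bar f-(\bar f)_A|^2\le C\Big(\sum K_Q^{3/2}\Big)^{2/3}\sum\Gamma_f(Q)\le Cr^2K(A)\Gamma_f(4A).\qquad\square$$

*Proof of Lemma 2.3.* A sample of size $N$ is a Poisson sample conditioned on an event of probability at least $c/\sqrt n$. Except with probability $n^Ce^{-\ell^3}$, we have $S\ge n/2$, and all masses and all counts in balls of radius $10$ are at most $\ell^3$. After this truncation, $|A|K(A)$ and $\sum_{x_i\in A}(1+a_i)$ are sums of $O(r_0^3)$ terms with finite range of dependence, bounded mean and size $O(\ell^6)$. Hoeffding's inequality and a union bound give the probability estimate.

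For an admissible configuration, $K\le C$ on unions of dyadic cubes of side $r_0$, and $v_i$ is comparable to $a_i$. Let $F$ be a mollification of $\bar f$ at scale $r_0$. Under the normalization in (1), Lemma 2.2 gives
$$\|\nabla F\|_2^2\le C\mathcal D(f),\qquad\|\bar f-F\|_2^2\le Cr_0^2\mathcal D(f),\qquad\|\bar f\|_2^2\le CL^2\mathcal D(f).$$
So $\|F\|_6^2\le C\mathcal D(f)$ by Sobolev's inequality, and (1) follows from Hölder's inequality. Part (2) is Jensen's inequality.

For (3) we may take $D$ dyadic. The cells with sites in a dyadic cube $A$ of side $D$ lie in $3A$. Compare both $f_i$ and $\hat f_i$ with $(\bar f)_{3A}$, apply (2) and Lemma 2.2, and sum over $A$. $\square$

*Proof of Lemma 2.4.* Fix the sites $X_i$. For $m\ge0$ take $n-1+m$ independent uniform points. Given $\psi$, join each point to the sites whose cells contain it. By (2.1), almost surely no cycle has alternating cost zero. So this graph is a forest for every $\psi$.

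Let $P$ be a set of $n-1$ of the points. Transport unit masses at $P$ optimally to masses $(n-1)/n$ at the sites, and let $\psi^P$ be optimal dual weights. Each point of $P$ has at least two neighbors. A forest on $2n-1$ vertices has at most $2n-2$ edges. Hence each point of $P$ has exactly two neighbors, and these pairs form a spanning tree on the sites. Every other point has one neighbor.

Rooting the tree at $i$ matches $P$ to the sites other than $i$, with each point in the cell of its partner. Adding any $y\in C_i$ gives a perfect matching of cost
$$u(y)+\sum_{y'\in P}u(y')-\sum_j\psi^P_j.$$
Since $u$ is 1-Lipschitz and $u(X_j)\le\psi_j^P$, this matching is optimal and $u$ is a Kantorovich potential. Taking $P=\{Y_1,\dots,Y_{n-1}\}$ proves the first assertions.

Let $k_i(P)$ count the points outside $P$ that are joined to $i$. We claim that $k(P)$ determines $P$. Suppose that $k(P)=k(P')=k$, and let $I$ be the set of indices maximizing $\psi^P-\psi^{P'}$. A point with a neighbor in $I$ under $\psi^P$ has all its neighbors in $I$ under $\psi^{P'}$.

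If $I$ is a proper subset, there are at least $\sum_Ik_i+|I|$ points of the first kind and at most $\sum_Ik_i+|I|-1$ of the second. This is impossible. So $\psi^P-\psi^{P'}$ is constant, and $P=P'$.

There are $\binom{n-1+m}{m}$ sets $P$, and equally many vectors $k$ with sum $m$. Each vector therefore occurs exactly once. By exchangeability, $k(P)$ is uniformly distributed when $P$ consists of the first $n-1$ points. Given those points, it is multinomial with probabilities $|C_i|/n$. Thus
$$\mathbb E\prod_i(|C_i|/n)^{k_i}=\frac{(n-1)!\prod_ik_i!}{(n-1+m)!}.$$
These are the moments of $(a_i/S)_i$ for independent standard exponential masses, whatever the sites. Lemma 2.1 now identifies the law of $u$. $\square$
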